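# How long must the calendar effect be constant? Unknown and vanishing windows in the extended continuous chain ladder

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended continuous chain ladder writes a density as the product of a cohort effect, an age effect and a calendar effect. Its asymptotic theory, due to Mammen et al. (2021), requires the calendar effect to be constant on a terminal window of fixed and known length. We remove this requirement for positive components of known Hölder smoothness, estimated away from the corners of the support. Errors are measured in probability. For smoothness two and a window of length $\kappa\ge0$, the minimax rate for a component at an interior point (outside the window, for the calendar effect) is $n^{-2/5}+\min\{(n\kappa^3)^{-1/2},n^{-1/5}\}$. The normal limit of a univariate kernel smoother can be attained uniformly if and only if $\kappa n^{1/15}\to\infty$. We construct an explicit estimator which needs no information on $\kappa$. It has the earlier rates and a normal limit for every fixed $\kappa>0$, and it loses at most a factor of order $\sqrt{\log\log n}$ for short windows. An integral test determines which losses are attainable, including the leading constant.

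**Keywords:** structured density estimation, age-period-cohort model, adaptive estimation.
**JEL classifications:** C14, C53.

## 1 Introduction

Chain ladder methods predict the unobserved part of a run-off triangle from a product structure fitted to the observed part. Continuous versions were developed by Martínez-Miranda et al. (2013), Mammen et al. (2015) and Lee et al. (2015). Mammen, Martínez-Miranda, Nielsen and Vogt (2021), henceforth MMNV, added a general calendar effect. In their model, i.i.d. observations $(X_i,Y_i)$, $i=1,\dots,n$, on a triangle or trapezium below the line $x+y=1$ have density

$$f(x,y)=f_1(x)f_2(y)f_3(x+y).\tag{1.1}$$

An exponential trend can be moved from $f_3$ into $f_1$ and $f_2$ without changing $f$. MMNV resolve this ambiguity by assuming that $f_3$ is constant on a window $[1-\kappa^*,1]$, and they forecast by continuing this constant. For twice continuously differentiable $f$, their Theorems 1–3 give backfitting estimators with uniform rate $n^{-2/5}\sqrt{\log n}$ and a normal limit at rate $n^{-2/5}$. These theorems take $\kappa^*>0$ to be fixed and known. They do not cover the cross-validated window that MMNV use in practice. Their two applications show why this matters.

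**Example 1.** In claims reserving, $X_i$ is an accident date and $Y_i$ a reporting delay. The window is the time since reporting conditions last changed. Its length is seldom known, and it is short after a recent change.

**Example 2.** In fertility forecasting, $X_i$ is the mother's date of birth and $Y_i$ her age. Economic conditions move continually, so there may be no window at all.

We develop a theory for all $\kappa^*\ge0$. We assume positive components of known Hölder smoothness $s>1$, stay away from the corners of the support and measure errors in probability. For $s=2$ the results are as follows.

(i) An estimator that does not use $\kappa^*$ has the rates of MMNV and a normal limit for every fixed $\kappa^*>0$, with asymptotic variances no larger than theirs. It remains consistent when $\kappa^*=0$ (Theorem 1 and Corollary 1).

(ii) The critical window length is $n^{-1/15}$. Even if the window is known, the normal limit can hold uniformly only above this order. Below it, the minimax rate deteriorates gradually from $n^{-2/5}$ to $n^{-1/5}$ (Theorem 2).

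(iii) For unknown windows $\kappa$ between $n^{-1/5}$ and $n^{-1/15}$, our error for a log-component or log-forecast is at most

$$\sqrt{\frac{12}{n\rho\kappa^3}}\,\Big\{|\ell|\sqrt{2\log\log n}+O_p(1)\Big\}.$$

Here $\rho$ is the density of $X+Y$ at $1$ and $\ell$ is an explicit coefficient. Over this range, no estimator can lower the term $\sqrt{2\log\log n}$ by an unbounded amount. This is a special case of a necessary and sufficient integral test (Theorem 3).

To our knowledge, the theorems of MMNV are the strongest available for model (1.1) with a non-periodic calendar effect. Isakson et al. (2021) apply the model to mortality data. Lee et al. (2015) allow a periodic calendar effect, and Hiabu et al. (2021) study multiplicative hazards.

Several of our tools are borrowed. The separation of identified curvature from an unidentified trend goes back to Holford (1983). Our differential operators are continuous analogues of the second differences of Kuang et al. (2008). We use a standard one-step correction (Bickel et al., 1993). The window is selected by the interval intersection rule of Goldenshluger and Nemirovski (1997), a variant of the method of Lepski (1990).

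Iterated logarithms are also familiar in related problems. They occur in adaptive testing (Spokoiny, 1996) and in upper bounds for window selection under drift (Mazzetto and Upfal, 2023). Verzelen et al. (2023) obtain the sharp threshold $\sqrt{2\log\log n}$ for detecting a change point. Our lower bound uses the truncated second moment method of the testing literature (Ingster and Suslina, 2003). The form of our integral test recalls Kolmogorov's test for Brownian motion and the summability condition of Barron et al. (1999).

Sections 2–4 describe the model and the estimator. Section 5 states the results, which are proved in the Appendix.

## 2 The model without a window

Fix $0\le c<1$, $0<\delta<\min\{1/2,1-c\}$ and $0\le\delta_0\le\delta$. The density (1.1) is supported on

$$\mathcal I=\{(x,y)\in[0,1-\delta_0]^2: c\le x+y\le1\}.$$

For $\delta_0=0$ this is the triangle or the trapezium. For $\delta_0=\delta$ it is the trimmed region of MMNV. The components are defined on $\mathcal I_1=\mathcal I_2=[0,1-\delta_0]$ and $\mathcal I_3=[c,1]$. We estimate them on

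$$\mathcal S_1=\mathcal S_2=[0,1-\delta],\qquad \mathcal S_3=[z_0,1],$$

where $z_0\in[c,1)$ is positive. For the trapezium one may take $z_0=c$. Write $g_j=\log f_j$ and $H=(1-z_0)/2$. We impose

$$\int_{\mathcal S_1}f_1=1,\qquad\int_{\mathcal S_2}f_2=1,\qquad f_3'(1)=0.\tag{IC}$$

Any constant window implies the last condition, so our components agree with those of MMNV whenever theirs are defined. Unlike a window, (IC) places no restriction on a smooth density of the form (1.1).

**Proposition 1.** *A density of the form (1.1) with positive, continuously differentiable components has exactly one such representation satisfying (IC).*

*Proof.* Let $b=g_3'(1)$. Multiply $f_1(t)$ and $f_2(t)$ by $e^{bt}$ and $f_3(t)$ by $e^{-bt}$, and rescale. This gives (IC).

For uniqueness, put $t_1=x$, $t_2=y$, $t_3=x+y$ and

$$D_1=\partial_x(\partial_x-\partial_y),\qquad D_2=\partial_y(\partial_y-\partial_x),\qquad D_3=\partial_x\partial_y .$$

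For a univariate function $a$ we have, in the sense of distributions,

$$D_j[a(t_k)]=1(j=k)\,a''(t_j).\tag{2.1}$$

Hence two representations of $\log f$ differ by affine functions, whose slopes must be of the form $(b,b,-b)$. The last condition in (IC) gives $b=0$, and the first two determine the constants. □

Fix $s>1$ and let $p=\lceil s\rceil-1$. The norm $\|g\|_{C^s}$ is the sum of the supremum norms of $g,\dots,g^{(p)}$ and the Hölder constant of $g^{(p)}$ with exponent $s-p$. Let $\mathcal F$ be the class of densities satisfying (1.1), (IC) and $\max_j\|g_j\|_{C^s}\le L$. We take $L$ so large that the uniform density satisfies this inequality strictly.

Let $\mathcal F(\kappa)$ be the subclass in which $f_3$ is constant on $[1-\kappa,1]$, so that $\mathcal F(0)=\mathcal F$. The largest such $\kappa$ for a given $f$ is $\kappa^*$.

We write $\int_{t_j=t}$ for the integral over the section $\{(x,y)\in\mathcal I:t_j=t\}$, taken with respect to $dy$ if $j=1$ and $dx$ otherwise. For $t\in\mathcal S_j$, the sections have length at least $8\eta_0$ for some $\eta_0>0$. The marginal densities $q_j(t)=\int_{t_j=t}f$ are Lipschitz and bounded away from zero on $\mathcal S_j$, uniformly over $\mathcal F$. Set

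$$\rho=q_3(1),\qquad h_n=n^{-1/(2s+1)},\qquad r_n=h_n^s=(nh_n)^{-1/2},\qquad e_n(h)=\sqrt{\frac{12}{n\rho h^3}}.$$

Note that $e_n(h_n)\asymp h_n^{s-1}$ and $e_n(h_n^{1/3})\asymp r_n$. To cover calendar effects that are only approximately constant, we define the effective window

$$\bar\kappa=h_n\vee\max\Big\{h\in[0,H]: n\rho\int_{1-h}^1\{g_3(z)-g_3(1)\}^2dz\le1\Big\}.\tag{2.2}$$

It satisfies $\bar\kappa\ge\kappa^*\wedge H$.

## 3 Estimation method

We first isolate the parameter that is affected by the window. For a function $\psi$ on $\mathcal S_j$, let $\psi^\perp$ be its residual after projection in $L^2(\mathcal S_j)$ on the affine functions. On $\mathcal S=\{(x,y):t_j\in\mathcal S_j,\ j=1,2,3\}$ we can write

$$\log f=\sum_{j=1}^3g_j^\perp(t_j)+a_0+a_1x+a_2y .$$

Define the *shapes* $u_j(t)=g_j^\perp(t)+a_jt$ for $j=1,2$ and $u_3=g_3^\perp+a_0$. Define the *trend* $\tau=(g_3^\perp)'(1)$. By (IC), the affine part of $g_3$ has slope $-\tau$. Therefore

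$$g_j(t)=u_j(t)+\tau t-N_j\quad(j=1,2),\qquad g_3(t)=u_3(t)-\tau t+N_1+N_2,\tag{3.1}$$

where $N_j=\log\int_{\mathcal S_j}\exp\{u_j(t)+\tau t\}dt$. The shapes are estimated in four steps, none of which involves a window.

**Step 1: pilot estimator.** Fix a triangulation of $\mathcal I$. Divide each triangle into $M_n^2$ congruent cells similar to it, where $M_n=\lceil n^{1/(2s_0+2)}\rceil$ and $s_0=s\wedge2$. On each cell, compute the orthogonal series density estimator for the space of affine functions, using the first $n_0=\lceil n/\log^2n\rceil$ observations. Let $\tilde f$ be the maximum of this estimator and $1/n$.

**Step 2: linear functionals.** Let $n_1=n-n_0$. For a bounded weight $\omega$, which may depend on $\tilde f$, estimate $\int_{\mathcal I}\omega\log f$ by

$$\hat\Lambda(\omega)=\int_{\mathcal I}\omega(\log\tilde f-1)+\frac1{n_1}\sum_{i>n_0}\frac{\omega(X_i,Y_i)}{\tilde f(X_i,Y_i)}.$$

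**Step 3: weights that isolate a component.** Let $\phi$ be a smooth density on $\mathbb R^2$ that is positive exactly on the open unit disc, and put $\phi_\eta=\eta^{-2}\phi(\cdot/\eta)$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1/2]$ and $\chi=1$ on $[1,\infty)$. The set $\mathcal I$ is defined by the inequalities $a\ge0$ for

$$a\in\{x,\ 1-\delta_0-x,\ y,\ 1-\delta_0-y,\ x+y-c,\ 1-x-y\}.$$

For $0<\eta\le\eta_0$, let $\chi_{j,\eta}$ be the product of $\chi(a/\eta)$ over the four of these that are not functions of $t_j$. On $\mathcal I\cap\{t_j\in\mathcal S_j\}$ put

$$W=\chi_{j,\eta}\,\frac{(\tilde f1_{\mathcal I})*\phi_\eta}{1_{\mathcal I}*\phi_\eta},\qquad \bar W(t)=\int_{t_j=t}W,\qquad w_{j,\eta}=\frac{W}{\bar W(t_j)}.$$

For bounded $\psi$ on $\mathcal S_j$, let $\Psi$ solve $\Psi''=\psi^\perp$ with $\Psi=\Psi'=0$ at the left end point. Define

$$\mathcal A_{j,\eta}\psi=D_j\big[\Psi(t_j)\,w_{j,\eta}\big]$$

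on $\mathcal I\cap\{t_j\in\mathcal S_j\}$, and set it to zero elsewhere. Lemma 1 in the Appendix shows that

$$\int_{\mathcal I}(\mathcal A_{j,\eta}\psi)\log f=\int_{\mathcal S_j}\psi\,g_j^\perp .\tag{3.2}$$

**Step 4: smoothing.** Let $K_j$ be a symmetric Lipschitz density with compact support. For $t\in\mathcal S_j$, let

$$k_{j,t}(v)=h_n^{-1}(P_tK_j)\big((v-t)/h_n\big),$$

where the polynomial $P_t$ of degree at most $p$ is determined by $\int_{\mathcal S_j}k_{j,t}(v)(v-t)^idv=1(i=0)$ for $0\le i\le p$. Away from the end points, $P_tK_j$ is a fixed kernel $K_j^*$. It equals $K_j$ if $s\le2$.

Let $\nu_0,\nu_1,\nu_2$ be the affine functions dual to $1,x,y$ in $L^2(\mathcal S)$, extended by zero, and let $\nu_{ij}(t)=\int_{t_j=t}\nu_i$. With $\mathcal A_j=\mathcal A_{j,\eta_0/\log n}$, set

$$\hat g_j^\perp(t)=\hat\Lambda(\mathcal A_jk_{j,t}),\qquad \hat a_i=\hat\Lambda\Big(\nu_i-\sum_{j=1}^3\mathcal A_j\nu_{ij}\Big).$$

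Substituting these in the definition of $u_j$ gives $\hat u_j$.

## 4 Forecasting

### 4.1 The trend and the forecast

For $h_n<h\le H$, let

$$\psi_h(z)=12h^{-3}(z-1+h/2)\,1_{[1-h,1]}(z).$$

For $h=h_n$ we use instead $\psi_h(z)=h^{-2}Q((z-1)/h)1_{[1-h,1]}(z)$. Here $Q$ is the polynomial of degree at most $p$ with $\int_{-1}^0Q(v)v^idv=1(i=1)$ for $0\le i\le p$. In both cases $\int\psi_h=0$ and $\int z\psi_h(z)dz=1$. The trend estimator with window $h$ is

$$\hat\tau(h)=\hat\Lambda\big(\mathcal A_{3,\eta_0\sqrt h}\,\psi_h\big).$$

A *profile* is a function $\lambda_n$ on $[h_n,H]$ with

$$0\le\lambda_n(h)\le\log(9/h),\qquad|\lambda_n(h)-\lambda_n(h')|\le|\log(h/h')|.\tag{4.1}$$

Given a profile and a constant $A_0\ge4$, we proceed as follows.

**Step 1.** Put $v_0=h_n$ and $v_{k+1}=v_k\exp\{1/(1+\lambda_n(v_k))\}$, and keep the points in $[h_n,H]$. Define $\hat e_n$ like $e_n$, with $\hat\rho=\int_{t_3=1}\tilde f$ in place of $\rho$. Let $J_k$ be the closed interval with centre $\hat\tau(v_k)$ and radius $\hat e_n(v_k)\{\lambda_n(v_k)+A_0\}$.

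**Step 2.** Let $\hat\tau$ be the midpoint of the last non-empty set among $J_0$, $J_0\cap J_1$, $J_0\cap J_1\cap J_2,\dots$

**Step 3.** Insert $\hat u_j$ and $\hat\tau$ in (3.1), including in $N_j$, and exponentiate to obtain $\hat f_j$. For $x+y>1$, the forecast is $\hat f_1(x)\hat f_2(y)\hat f_3(1)$.

The *default estimator* uses $A_0=5$ and the profile

$$\lambda^\circ(h)=\sqrt{2\log\log(9/h)}.$$

It depends on $s$, but not on $L$ or $\kappa^*$.

### 4.2 Relation to other forecasts

The trend $\tau$ is the current slope of the log calendar effect minus its least squares slope over $\mathcal S_3$. Setting $\hat\tau=0$ therefore corresponds to the $I(0)$ forecast of Kuang et al. (2011), and using $\hat\tau(h_n)$ corresponds to their $I(2)$ forecast. The idea of choosing between such extremes by a data-driven window is due to MMNV. They refit all three components for each candidate window. In our construction the choice affects only one scalar, which makes an exact analysis possible.

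## 5 Theoretical results

Stochastic orders are uniform over the class under consideration. Uniform convergence in distribution means convergence along every sequence of densities from that class.

Let $m_j=\int_{\mathcal S_j}tf_j(t)dt$ for $j=1,2$. We consider the following *targets* $T=T(f)$. Each has a *loading* $\ell=\ell(f)$, which measures its sensitivity to the trend.

- The trend $T=\tau$ has loading $1$.
- For fixed $t\in\mathcal S_j$, the component $T=g_j(t)$ has loading $\ell_j(t)=t-m_j$ if $j=1,2$, and $\ell_3(t)=m_1+m_2-t$.
- Let $\pi$ be a finite non-zero measure on $\{(x,y)\in\mathcal S_1\times\mathcal S_2:x+y>1\}$. The forecast $T=\log\int f_1(x)f_2(y)f_3(1)\,d\pi$ has as loading the mean of $x+y-1$ under the probability measure proportional to $f_1f_2\,d\pi$.

A point mass $\pi$ gives the density forecast, and Lebesgue measure gives the outstanding mass in the trimmed region. Plug-in estimators are denoted by $\hat T$.

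Put $d_j(t)=\int_{\mathcal S_j}k_{j,t}g_j-g_j(t)$, and $\bar d_j=\int_{\mathcal S_j}d_jf_j$ for $j=1,2$. The bias and variance terms are

$$B_j=d_j-\bar d_j\quad(j=1,2),\qquad B_3=d_3+\bar d_1+\bar d_2,\qquad\sigma_j^2(t)=\frac{\int (K_j^*)^2}{q_j(t)}.$$

Our first result holds on all of $\mathcal F$, whether or not a window exists.

**Theorem 1.** *The default estimator has the following properties.*

*(i) Uniformly over $\mathcal F$, we have $|\hat\tau-\tau|\le e_n(\bar\kappa)\{\lambda^\circ(\bar\kappa)+O_p(1)\}$, and for every target,*

$$|\hat T-T|\le e_n(\bar\kappa)\{|\ell|\lambda^\circ(\bar\kappa)+O_p(1)\}+O_p(r_n).$$

*(ii) Uniformly over $\mathcal F$, for $j=1,2,3$,*

$$\sup_{t\in\mathcal S_j}|\hat f_j(t)-f_j(t)|=O_p\big(r_n\sqrt{\log n}+e_n(\bar\kappa)\lambda^\circ(\bar\kappa)\big).$$

*(iii) Let $\kappa_n\le H$ satisfy $\kappa_n^3/(h_n\log\log n)\to\infty$, and let $t$ be interior to $\mathcal S_j$. Uniformly over $\{f\in\mathcal F:\bar\kappa\ge\kappa_n\}$,*

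$$\frac{1}{r_n\sigma_j(t)}\Big\{\frac{\hat f_j(t)-f_j(t)}{f_j(t)}-B_j(t)\Big\}\xrightarrow{d}N(0,1).\tag{5.1}$$

The calendar estimator of MMNV has asymptotic variance zero inside the window. This can also be achieved without knowing $\kappa^*$. Let $\bar g$ be the average of $\log\hat f_3$ over $[1-1/\log n,1]$. Put $\check f_3(z)=e^{\bar g}$ if

$$\sup_{v\in[z,1]}|\log\hat f_3(v)-\bar g|\le r_n\log n\quad\text{and}\quad|\log\hat f_3(z)-\bar g|\le r_n\sqrt{\log n},\tag{5.2}$$

and $\check f_3(z)=\hat f_3(z)$ otherwise. Let $\check f_j=\hat f_j$ for $j=1,2$.

**Corollary 1.** *Let $s=2$, and fix $f\in\mathcal F$ with twice continuously differentiable components and unknown $\kappa^*>0$. Then $\hat\tau-\tau=O_p(n^{-1/2})$ and $\sup_{\mathcal S_j}|\check f_j-f_j|=O_p(n^{-2/5}\sqrt{\log n})$. At interior points $t$ of $\mathcal S_j$,*

$$n^{2/5}\,\frac{\check f_j(t)-f_j(t)}{f_j(t)}\xrightarrow{d}N\big(\beta_j(t),\check\sigma_j^2(t)\big).$$

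*Here $\check\sigma_j^2=\sigma_j^2$ for $j=1,2$ and $\check\sigma_3^2=\sigma_3^2\,1_{[0,1-\kappa^*)}$. The bias $\beta_j$ is defined like $B_j$, with each $d_i$ replaced by $\frac12g_i''\int v^2K_i(v)dv$.*

For comparison with MMNV, take $\delta_0=0$, $K_j=c_j^{-1}K(\cdot/c_j)$ for $j=1,2$, and $K_3=K_1*K_2$. Then $\check\sigma_j^2$ is the variance in their Theorem 3, with their trimmed marginal density replaced by $q_j$, which is at least as large. The bias terms of the two methods differ.

The next theorem shows how long a window is needed when a lower bound on its length is given.

**Theorem 2.** *Let $\kappa_n\in[0,H]$ be known and let $t$ be interior to $\mathcal S_j$. If $j=3$, assume $t<1-\limsup_n\kappa_n$.*

*(i) The minimax rate for $f_j(t)$ over $\mathcal F(\kappa_n)$ is*

$$\varrho_n=r_n+\{n(\kappa_n\vee h_n)^3\}^{-1/2}.$$

*That is, some estimator has error $O_p(\varrho_n)$, and for some $a>0$,*

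$$\liminf_{n}\ \inf_{\hat T}\ \sup_{f\in\mathcal F(\kappa_n)}P_f\big(|\hat T-f_j(t)|>a\varrho_n\big)>0 .$$

*(ii) An estimator satisfying (5.1) uniformly over $\mathcal F(\kappa_n)$ exists if and only if $\kappa_n\,n^{1/(6s+3)}\to\infty$.*

Our last theorem determines the price of an unknown window in the range where the trend dominates the error.

**Theorem 3.** *Fix a target $T$, profiles $\lambda_n$ and numbers $H_n\in[h_n,h_n^{1/3}]$. The following statements are equivalent.*

*(a) For some $C_0\ge0$,*

$$\limsup_{n\to\infty}\int_{h_n}^{H_n}\exp\Big\{-\frac{(\lambda_n(h)+C_0)^2}{2}\Big\}\frac{dh}{h}<\infty .$$

*(b) For every $\alpha>0$ there are a constant $A>0$ and estimators $\hat T_n$ such that, for all large $n$,*

$$P_f\Big(|\hat T_n-T|>e_n(h)\{|\ell|\lambda_n(h)+A\}\Big)\le\alpha\tag{5.3}$$

*for all $h\in[h_n,H_n]$ and all $f\in\mathcal F$ with $\bar\kappa\ge h$.*

*(c) For some $\alpha<1/2$ there are $A>0$ and $\hat T_n$ such that, for all large $n$, (5.3) holds for all $h\in[h_n,H_n]$ and all $f\in\mathcal F(h)$.*

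To illustrate, take $H_n=h_n^{1/3}$. A profile that is constant on $[h_n,H_n]$ passes test (a) if and only if its value is at least $\sqrt{2\log\log n}-O(1)$. On this range, $\lambda^\circ=\sqrt{2\log\log n}+o(1)$. Hence the leading constant in Theorem 1(i) cannot be improved.

The price can be avoided at preselected windows. For example, $\lambda_n(h)=\min\{\lambda^\circ(h),\log(h/h_n)\}$ passes the test. At any fixed confidence level, one estimator therefore attains the rate $h_n^{s-1}$ over all of $\mathcal F$ and keeps the sharp bound for the longer windows in this range.

**Remark.** For the triangle, MMNV state their uniform rate for $f_3$ on $[0,1]$, whereas ours is on $[z_0,1]$ for any $z_0>0$. A restriction is necessary for results that are uniform in $f$. No estimator of $f_3(0)$ converges faster than $n^{-s/(2s+2)}$ over $\mathcal F(H)$; see the end of Appendix A.3.

## 6 Conclusion

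In the extended continuous chain ladder, the rates for the cohort and age effects depend on the window only through one trend parameter. Estimating this parameter separately removes the need for a known window. It also yields the critical window length and the exact price of adaptation in probability.

Our upper bounds concern the estimator constructed here. We make no claim about backfitting with a cross-validated window, about moment risks or about finite sample performance. The forecast target is the constant continuation of the calendar effect. Whether the future follows this continuation remains a modelling assumption.

## A Technical appendix

The letter $C$ denotes constants that do not depend on $n$, on $f\in\mathcal F$ or on the window. Statements are meant for large $n$. We write $P_*$ and $E_*$ for probability and expectation given the pilot sample.

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). Consider $m$ i.i.d. variables bounded by $B$ in absolute value, with variance at most $v^2$. Their mean deviates from its expectation by more than $vx/\sqrt m+Bx^2/m$ with probability at most $2e^{-x^2/2}$.

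### A.1 Proof of Theorem 1

We state four lemmas, deduce the theorem and then prove the lemmas. Put

$$\xi(\omega)=\frac1{n_1}\sum_{i>n_0}\frac{\omega}{\tilde f}(X_i,Y_i)-\int_{\mathcal I}\frac{\omega f}{\tilde f},\qquad\xi_j(t)=\xi(\mathcal A_jk_{j,t}).$$

**Lemma 1.** *Identity (3.2) holds. There is $\gamma>0$ such that, with $\varepsilon_n=n^{-1/4-\gamma}$, the event $\Omega_n=\{\sup_{\mathcal I}|\tilde f-f|\le\varepsilon_n\}$ has probability tending to one uniformly over $\mathcal F$. On $\Omega_n$,*

$$\Big|\hat\Lambda(\omega)-\int_{\mathcal I}\omega\log f-\xi(\omega)\Big|\le C\varepsilon_n^2\|\omega\|_1,\tag{A.1}$$

$$|w_{j,\eta}|\le C,\qquad\big|\mathcal A_{j,\eta}\psi-\psi^\perp(t_j)w_{j,\eta}\big|\le C\Big\{\frac{|\Psi'(t_j)|}{\eta}+\frac{|\Psi(t_j)|}{\eta^2}\Big\},\tag{A.2}$$

$$\sup_{t\in\mathcal S_j}\int_{t_j=t}\Big(w_{j,\eta}-\frac f{q_j(t)}\Big)^2\le C(\eta+\varepsilon_n^2).\tag{A.3}$$

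**Lemma 2.** *Uniformly over $\mathcal F$, the following hold.*

*(i) $\|\hat u_j-u_j-d_j-\xi_j\|_\infty=o_p(r_n)$ and $\|d_j\|_\infty\le Cr_n$.*

*(ii) $\sup_tE_*\xi_j(t)^2\le Cr_n^2$ on $\Omega_n$, and $\|\xi_j\|_\infty=O_p(r_n\sqrt{\log n})$.*

*(iii) For deterministic bounded functions $b_n$, $\int_{\mathcal S_j}b_n\xi_j=O_p(\|b_n\|_\infty n^{-1/2}\log^2n)$.*

*(iv) At interior points $t$, $\xi_j(t)/\{r_n\sigma_j(t)\}\to N(0,1)$ in distribution.*

**Lemma 3.** *On $\Omega_n$, we have $E_*(\hat\tau(h)-\tau)^2\le Ce_n(h)^2$ for $h_n\le h\le\bar\kappa$. If $h_n<h\le\bar\kappa$ and $x\ge0$, then on $\Omega_n$, with $P_*$-probability at least $1-2e^{-x^2/2}$,*

$$\frac{|\hat\tau(h)-\tau|}{e_n(h)}\le x+1+C\big\{x(h^{1/4}+\log^{-2}n)+x^2r_n+n^{-2\gamma}\big\}.\tag{A.4}$$

**Lemma 4.** *For each $A_0\ge4$ there is $h_*>0$ with the following property. For all large $n$, all profiles, all $f\in\mathcal F$, all $h\in[h_n,\bar\kappa\wedge h_*]$ and all $M>0$,*

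$$\begin{aligned}&P\big(|\hat\tau-\tau|>e_n(h)\{\lambda_n(h)+5A_0+2+M\}\big)\\&\quad\le\frac C{M^2}+\frac{C}{(\lambda_n(h_n)+A_0)^2}+4\int_{h_n}^h e^{-(\lambda_n(v)+A_0-4)^2/2}\frac{dv}v+P(\Omega_n^c),\end{aligned}$$

*where $C$ does not depend on $A_0$.*

To prove the theorem, let $\Delta=\hat\tau-\tau$. For a bounded random variable $V$, Jensen's inequality and Hoeffding's lemma give

$$0\le\log Ee^V-EV\le\|V\|_\infty^2/2.\tag{A.5}$$

We apply this to $\hat N_j-N_j=\log\int_{\mathcal S_j}f_j(t)\exp\{\hat u_j(t)-u_j(t)+\Delta t\}dt$. By Lemma 2(i)–(iii),

$$\hat N_j-N_j=\bar d_j+m_j\Delta+O(\Delta^2)+o_p(r_n).$$

Hence, uniformly on $\mathcal S_j$ and for $j=1,2,3$,

$$\log\hat f_j-g_j=B_j+\xi_j+\ell_j\Delta+O(\Delta^2)+o_p(r_n).\tag{A.6}$$

For forecasts, note that

$$g_1(x)+g_2(y)+g_3(1)=u_1(x)+u_2(y)+u_3(1)+\tau(x+y-1).$$

Apply (A.5) under the probability measure proportional to $f_1f_2\,d\pi$. By Lemma 2(ii) and Minkowski's inequality, the average of $\xi_j$ under any deterministic probability measure is $O_p(r_n)$. Thus every target satisfies

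$$\hat T-T=\ell\Delta+O(\Delta^2)+O_p(r_n).\tag{A.7}$$

Both (A.6) and (A.7) hold whichever estimator of $\tau$ is inserted in (3.1).

Now take $\lambda_n=\lambda^\circ$ and $A_0=5$. The substitution $u=\log\log(9/v)$ shows that

$$\int_0^He^{-(\lambda^\circ(v)+1)^2/2}\frac{dv}{v}\le\int_0^\infty e^{-\sqrt{2u}}du<\infty.$$

Given $\alpha>0$, choose $h_\alpha\le h_*$ such that the part of this integral over $(0,h_\alpha]$ is below $\alpha/8$. Apply Lemma 4 with $h=\bar\kappa\wedge h_\alpha$. Since $\lambda^\circ(h_n)\to\infty$, the probability there is below $\alpha$ for large $M$ and $n$.

If $\bar\kappa\le h_\alpha$, the resulting error bound has the required form. If $\bar\kappa>h_\alpha$, it is at most $e_n(\bar\kappa)$ times a constant depending on $\alpha$. This proves the first claim in (i).

Because $e_n(h_n)\log^2n\to0$, we have $\Delta^2=o_p(e_n(\bar\kappa))$. The second claim in (i) now follows from (A.7), and (ii) follows from (A.6) and Lemma 2. Under the condition in (iii), $\Delta=o_p(r_n)$, so (A.6) and Lemma 2(iv) give (5.1). □

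**Proof of Lemma 1.** Since $\psi^\perp$ is orthogonal to affine functions, $\Psi$ and $\Psi'$ vanish at both end points of $\mathcal S_j$. Owing to the factor $\chi_{j,\eta}$, the extension of $w_{j,\eta}$ by zero is smooth on the strip $\{t_j\in\mathcal S_j\}$. So $F=\Psi(t_j)w_{j,\eta}$, extended by zero, has a Lipschitz gradient on $\mathbb R^2$ and is supported in $\mathcal I$.

Let $b_1,b_2,b_3$ be smooth functions on $\mathbb R$. Integration by parts, (2.1) and $\int_{t_j=t}w_{j,\eta}=1$ give

$$\int (D_jF)\sum_kb_k(t_k)=\int F\,b_j''(t_j)=\int_{\mathcal S_j}\Psi b_j''=\int_{\mathcal S_j}\psi^\perp b_j .$$

Approximating each $g_k$ uniformly and using $\int\psi^\perp g_j=\int\psi g_j^\perp$, we obtain (3.2).

The kernel of the pilot projection is bounded by $CM_n^2$, is supported on one cell and reproduces affine functions. Its bias is therefore $O(M_n^{-s_0})$. Its stochastic error is affine on each cell, so it is largest at a vertex. By Bernstein's inequality at the $O(M_n^2)$ vertices, this error is at most $CM_n\sqrt{\log n/n_0}$ with probability tending to one. Truncation at $1/n$ does not increase the error. We may thus take any $\gamma>0$ with $1/4+\gamma<s_0/(2s_0+2)$, and such a $\gamma$ exists because $s_0>1$.

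The expression inside the absolute value in (A.1) equals $\int\omega\{f/\tilde f-1-\log(f/\tilde f)\}$. Taylor's formula gives the bound.

On $\Omega_n$, the pilot is bounded away from zero and infinity. So is $1_{\mathcal I}*\phi_\eta$ on the polygon $\mathcal I$, uniformly in $\eta$. On each section, $\chi_{j,\eta}=1$ outside a set of length at most $4\eta$. Hence $\bar W$ is bounded away from zero. The derivatives of order $k\le2$ of $W$, and therefore of $\bar W$ and $w_{j,\eta}$, are $O(\eta^{-k})$. The product rule yields (A.2).

Finally, $|W-f|\le\varepsilon_n+C\eta$ wherever $\chi_{j,\eta}=1$. Thus $\int_{t_j=t}(W-f)^2$ and $(\bar W(t)-q_j(t))^2$ are both $O(\eta+\varepsilon_n^2)$, which gives (A.3). □

**Proof of Lemma 2.** We work on $\Omega_n$. The Gram matrices defining $P_t$ are uniformly positive definite, since at least one half of the symmetric kernel lies in $\mathcal S_j$. Consequently $k_{j,t}$ is bounded by $C/h_n$, is supported within distance $Ch_n$ of $t$, and satisfies

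$$\|k_{j,t}-k_{j,t'}\|_\infty\le Ch_n^{-2}|t-t'|.$$

Taylor's formula gives $\|d_j\|_\infty\le Cr_n$. Since $\|k_{j,t}\|_1\le C$, its affine projection and the associated $\Psi,\Psi'$ are bounded. By (A.2),

$$\mathcal A_jk_{j,t}=k_{j,t}(t_j)\,w_{j,\eta_0/\log n}+O(\log^2n),\qquad\|\mathcal A_j\psi\|_\infty\le C\|\psi\|_\infty\log^2n.\tag{A.8}$$

The kernel reproduces affine functions, so $\int k_{j,t}g_j^\perp=g_j^\perp(t)+d_j(t)$. By (3.2) and (A.1),

$$\hat g_j^\perp=g_j^\perp+d_j+\xi_j+O(\varepsilon_n^2\log^2n).$$

The weight defining $\hat a_i$ is $O(\log^2n)$, and by (3.2) its integral against $\log f$ equals $a_i$. Hence $\hat a_i-a_i=O_p(n^{-1/2}\log^2n)$. This proves (i).

By (A.8), the summands of $\xi_j(t)$ are bounded by $C/h_n$ and have variance at most $C/h_n$. This gives the first part of (ii). The function $\xi_j$ has Lipschitz constant at most $Ch_n^{-2}\log^2n\le n$. Bernstein's inequality on a grid of mesh $n^{-2}$ gives the second part.

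For (iii), write $\int b_n\xi_j=\xi(\mathcal A_j\psi)$ with $\psi=\int b_n(t)k_{j,t}\,dt$. Since $\|\psi\|_\infty\le C\|b_n\|_\infty$, the claim follows from (A.8) and Chebyshev's inequality.

For (iv), (A.3) and (A.8) give

$$\big\|\mathcal A_jk_{j,t}-k_{j,t}(t_j)f/q_j(t_j)\big\|_2=o(h_n^{-1/2}).$$

The summands have conditional mean $O(\log^2n)$. Their conditional variance is therefore

$$\int k_{j,t}^2/q_j+o(h_n^{-1})=h_n^{-1}\{\sigma_j^2(t)+o(1)\}.$$

As they are bounded by $C/h_n$, the Berry–Esseen bound is $O(r_n)$. □

**Proof of Lemma 3.** Let $\omega=\mathcal A_{3,\eta}\psi_h$ with $\eta=\eta_0\sqrt h$. By (3.2),

$$\int\omega\log f-\tau=\int\psi_h\{g_3-g_3(1)\}.$$

For $h=h_n$, this is $O(h_n^{s-1})=O(e_n(h_n))$ by Taylor's formula and $g_3'(1)=0$. For $h_n<h\le\bar\kappa$, we have $\int\psi_h^2=12/h^3$. The Cauchy–Schwarz inequality and (2.2) then bound its absolute value by $e_n(h)$.

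The affine projection of $\psi_h$ does not depend on $h$. Hence $|\Psi|\le C$ and $|\Psi'|\le C+Ch^{-1}1_{[1-h,1]}$. By (A.2),

$$|\omega-\psi_h(t_3)w_{3,\eta}|\le Ch^{-3/2}1_{[1-h,1]}(t_3)+Ch^{-1}.$$

It follows that $\|\omega\|_1\le Ch^{-1}$, $\|\omega\|_2\le Ch^{-3/2}$ and $\|\omega\|_\infty\le Ch^{-2}$. The remainder in (A.1) is thus at most $Cn^{-2\gamma}e_n(h)$, and the moment bound follows.

Now let $h>h_n$. By (A.3) and the last display,

$$\|\omega-\psi_h(t_3)f/q_3(t_3)\|_2\le Ch^{-3/2}(h^{1/4}+\varepsilon_n).$$

Moreover, $\int\psi_h^2/q_3\le12(1+Ch)/(\rho h^3)$ and $n/n_1=1+O(\log^{-2}n)$. Therefore

$$\Big(\frac1{n_1}\int\frac{\omega^2f}{\tilde f^2}\Big)^{1/2}\le e_n(h)\{1+C(h^{1/4}+\log^{-2}n)\}.$$

Since $\|\omega/\tilde f\|_\infty/n_1\le Cr_ne_n(h)$, Bernstein's inequality gives (A.4). □

**Proof of Lemma 4.** We work on $\Omega_n$, where $|\hat e_n/e_n-1|\le C\varepsilon_n$. Write $\lambda_{(i)}=\lambda_n(v_i)$, and let $k$ be the largest index with $v_k\le h$. Lemma 3 and Chebyshev's inequality give

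$$P_*(\tau\notin J_0)\le C/(\lambda_{(0)}+A_0)^2.$$

For $1\le i\le k$, use (A.4) with $x=\lambda_{(i)}+A_0-2$. By (4.1), $x\le\log(9/v_i)+A_0$. The last term in (A.4) is therefore at most $1/2$ if $h_*$ is small and $n$ is large. The radius of $J_i$ is at least $e_n(v_i)(x+3/2)$. Hence

$$P_*(\tau\notin J_i)\le2e^{-(\lambda_{(i)}+A_0-2)^2/2}.$$

The interval $[v_{i-1},v_i]$ has mass $1/(1+\lambda_{(i-1)})$ under $dv/v$, and $\lambda_n$ varies by at most one on it. So the last bound is at most

$$2\int_{v_{i-1}}^{v_i}(2+\lambda_n(v))\,e^{-(\lambda_n(v)+A_0-3)^2/2}\frac{dv}v\le4\int_{v_{i-1}}^{v_i}e^{-(\lambda_n(v)+A_0-4)^2/2}\frac{dv}v .$$

Summing over $i$ bounds the probability that $\tau\notin J_0\cap\dots\cap J_k$.

If $\tau$ lies in this intersection, then $\hat\tau\in J_k$, and so

$$|\hat\tau-\tau|\le\hat e_n(v_k)(\lambda_{(k)}+A_0)+|\hat\tau(v_k)-\tau|.$$

By the choice of $k$,

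$$\frac{e_n(v_k)}{e_n(h)}\le\exp\Big\{\frac{3}{2(1+\lambda_{(k)})}\Big\}\le1+\frac4{1+\lambda_{(k)}}.$$

The first term is thus at most $e_n(h)\{\lambda_n(h)+5A_0+2\}$. By Lemma 3, the second exceeds $Me_n(h)$ with probability at most $C/M^2$. □

### A.2 Proof of Corollary 1

Here $\bar\kappa$ is bounded away from zero. At interior points, $d_j/r_n\to\frac12g_j''\int v^2K_j(v)dv$, and the convergence is bounded. Theorem 1 therefore gives the rate for $\hat\tau$, the uniform rate for $\hat f_j$ and the limit $N(\beta_j,\sigma_j^2)$. The second condition in (5.2) transfers the uniform rate to $\check f_3$.

For large $n$, $d_3$ vanishes on $[1-1/\log n,1]$. By (A.6) and Lemma 2(iii),

$$\bar g=g_3(1)+\bar d_1+\bar d_2+o_p(r_n).$$

If $t\ge1-\kappa^*$, both conditions in (5.2) hold at $t$ with probability tending to one. Since $g_3''(t)=0$, the limit is the constant $\beta_3(t)$. If $t<1-\kappa^*$, then $g_3$ is not constant on $[t,1]$. The first condition then fails, and $\check f_3(t)=\hat f_3(t)$, with probability tending to one. □

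### A.3 Proof of Theorem 2

Insert $\hat\tau(\kappa_n\vee h_n)$ in (3.1). By Lemma 3, its error is $O_p(e_n(\kappa_n\vee h_n))$. The upper bound in (i) follows from (A.7). Sufficiency in (ii) follows from (A.6) and Lemma 2(iv).

For the lower bounds, we perturb a density $f^0\propto e^{\vartheta(x+y)}$. Its calendar effect is constant, its other log-components are affine, and $m_1=m_2$ is strictly increasing in $\vartheta$. For any given target, we can therefore fix a small $\vartheta$ such that $\max_j\|g_j^0\|_{C^s}<L$ and $\ell(f^0)\ne0$.

For bounded $U$, let $f^U=f^0e^U/E_0e^U$. The function $G(a)=\log E_0e^{aU}$ satisfies $G''\le e^{2\|U\|_\infty}E_0U^2$ on $[0,1]$. Under $f^U$, the variable $\log(f^U/f^0)$ has mean $\int_0^1aG''(a)da$ and variance $G''(1)$. Thus

$$2\,\mathrm{KL}(f^U,f^0)\le e^{2\|U\|_\infty}E_0U^2,\qquad\operatorname{Var}_{f^U}\log(f^U/f^0)\le e^{2\|U\|_\infty}E_0U^2.\tag{A.9}$$

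*Trend perturbations.* For $0<h\le H$ and $0<\zeta\le1$, let

$$\varphi_{h,\zeta}(z)=(z-1+h/2)\,\chi\Big(1+\frac{z-1+h}{\zeta h}\Big),\qquad z\in\mathcal I_3.$$

This function has slope one on $[1-h,1]$ and vanishes below $1-h-\zeta h/2$. It satisfies

$$|\varphi_{h,\zeta}|\le h,\qquad\int\varphi_{h,\zeta}^2\le(1+6\zeta)\frac{h^3}{12},\qquad\|\varphi_{h,\zeta}\|_{C^s}\le C\zeta^{-s}h^{1-s}.\tag{A.10}$$

Take $U=\theta\varphi_{h,\zeta}(x+y)$ and put $G_j=\log\int_{\mathcal S_j}e^{\theta t}f_j^0(t)dt=\theta m_j+O(\theta^2)$. Under (IC), the log-components of $f^U$ are

$$g_j^0(t)+\theta t-G_j\quad(j=1,2),\qquad g_3^0(t)+\theta\{\varphi_{h,\zeta}(t)-t\}+G_1+G_2-\log E_0e^U.$$

Hence there is $c_0>0$ such that

$$|\theta|\zeta^{-s}h^{1-s}\le c_0\quad\text{implies}\quad f^U\in\mathcal F(h).\tag{A.11}$$

The same formulas show that $\rho$ and $\ell$ change by $O(|\theta|)$ and that, for every target,

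$$T(f^U)-T(f^0)=\theta\{\ell(f^0)+O(|\theta|+h)\}.\tag{A.12}$$

*Local perturbations.* Let $V$ be smooth with compact support, and take $U=ar_nV((t_j-t)/h_n)$. This adds $U$ to $g_j^0$ and changes the log-components otherwise only by constants of order $r_nh_n$. For small $|a|$, we have $f^U\in\mathcal F(\kappa_n)$. Moreover, $nE_0U^2\to a^2q_j(t)\int V^2$.

*Lower bound in (i).* Put $h=\kappa_n\vee h_n$. If $h\ge h_n^{1/3}$, use a local perturbation with $V(0)=1$. Otherwise use a trend perturbation with $\zeta=1$ and $\theta=c_0(nh^3)^{-1/2}$, which satisfies (A.11).

In both cases $f_j(t)$ changes by at least a constant multiple of $\varrho_n$, while $n\,\mathrm{KL}(f^U,f^0)\le C$ by (A.9). Every test between two laws with divergence at most $C$ has maximal error probability at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2). This proves the lower bound.

*Necessity in (ii).* Suppose that an estimator satisfies (5.1) uniformly, but that along a subsequence $\kappa_n\le h:=Mh_n^{1/3}$ for a constant $M$. Take

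$$U=r_n\big\{aV((t_j-t)/h_n)+b\,\varphi_{h,1}(x+y)\big\}.$$

For small $|a|$ and $|b|$, we have $f^U\in\mathcal F(\kappa_n)$. The cross term in $nE_0U^2$ is $O(h^2)$. Thus

$$\limsup_n nE_0U^2\le a^2q_j(t)\int V^2+b^2C_M,$$

where $C_M>0$ does not depend on $V$. Here and below, $q_j$, $\ell_j$ and $\sigma_j$ refer to $f^0$.

Under the perturbation, $\bar d_1$ and $\bar d_2$ change by $O(r_nh_n)$. Since $g_j(t)+d_j(t)=\int k_{j,t}g_j$, the quantity $g_j(t)+B_j(t)$ changes by $r_n\{\mu+o(1)\}$, where

$$\mu=a\int K_j^*V+b\,\ell_j(t).$$

Consider the statistic in (5.1), centred and scaled at $f^0$. It converges to $N(0,1)$ under $f^0$ and to $N(\mu/\sigma_j(t),1)$ under $f^U$. Kullback–Leibler divergence does not increase under measurable maps, and it is lower semicontinuous under weak convergence. By (A.9),

$$\mu^2\le\sigma_j^2(t)\Big\{a^2q_j(t)\int V^2+b^2C_M\Big\}.$$

By homogeneity, this holds for all $a$ and $b$. Optimizing over them gives

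$$\sigma_j^2(t)\ge\frac{(\int K_j^*V)^2}{q_j(t)\int V^2}+\frac{\ell_j(t)^2}{C_M}.$$

As $V\to K_j^*$ in $L^2$, the first term on the right tends to $\sigma_j^2(t)$. This contradicts $\ell_j(t)\ne0$. □

For the Remark in Section 5, let $c=0$ and take $U=ah^sV((x+y)/h)$, with $h=n^{-1/(2s+2)}$, $V(0)=1$ and $a$ small. Then $f^U\in\mathcal F(H)$. The support of $U$ in $\mathcal I$ has area $O(h^2)$, so $nE_0U^2\le C$. The value $f_3(0)$ changes by an amount of order $h^s$, and the same two-point argument applies.

### A.4 Proof of Theorem 3

*(a) implies (b).* Use the estimator of Section 4 with profile $\lambda_n$ and $A_0=C_0+4+M$. For large $n$ we have $H_n\le h_*$. The integral in Lemma 4 is at most $e^{-M^2/2}$ times the integral in (a). For large $M$ and $n$, it follows that

$$|\hat\tau-\tau|\le e_n(h)\{\lambda_n(h)+5A_0+2+M\}$$

with probability at least $1-\alpha/2$. Insert this in (A.7). On $[h_n,H_n]$ we have $r_n\le Ce_n(h)$, and $e_n(h)\{1+\lambda_n(h)\}^2\to0$ uniformly. Hence (5.3) holds for a sufficiently large $A$.

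*(b) implies (c).* Every $f\in\mathcal F(h)$ has $\bar\kappa\ge h$.

*(c) implies (a).* For integers $m\ge1$, let $\mathcal E_m=\{h\in[h_n,H_n]:\lambda_n(h)\le m\}$, and write $|\mathcal E_m|$ for its mass under $dh/h$. We use the following lemma.

**Lemma 5.** *Under (c), there is $C_1\ge0$ such that, for all large $n$ and all $m\ge1$,*

$$|\mathcal E_m|\le\exp\{(m+C_1)^2/2\}.$$

Put $\mathcal E_0=\emptyset$. On $\mathcal E_m\setminus\mathcal E_{m-1}$ we have $\lambda_n\ge m-1$. With $C_0=C_1+2$, the integral in (a) is therefore at most

$$\sum_{m\ge1}\exp\Big\{\frac{(m+C_1)^2-(m+C_1+1)^2}{2}\Big\}\le\sum_{m\ge1}e^{-m}<\infty .$$

This proves the theorem. □

**Proof of Lemma 5.** Since $|\mathcal E_m|\le\log n$, we may assume $m\le\log n$. All estimates below are uniform in such $m$. Take $f^0$ as in A.3, and let $e_n$ refer to $f^0$. Put

$$\ell_0=|\ell(f^0)|,\qquad\mu=m+(A+4)/\ell_0,\qquad b=4/(1-2\alpha).$$

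Let $M\ge1$ be a large constant that does not depend on $m$ or $n$. Choose a maximal set $x_1,\dots,x_N$ in $\mathcal E_m$ whose logarithms are at distance at least $M\mu$ from each other and from $\log h_n$ and $\log H_n$. By maximality,

$$|\mathcal E_m|\le2M\mu(N+1).\tag{A.13}$$

It remains to bound $N$, which we may assume to be positive. Set

$$\theta_k=\mu\,e_n(x_k),\qquad U_k=\theta_k\,\varphi_{x_k,1/\mu}(t_3),\qquad f^k=f^{U_k}.$$

For large $M$,

$$\theta_k\mu^sx_k^{1-s}\le C\mu^{s+1}(h_n/x_k)^{s+1/2}\le C\mu^{s+1}e^{-M\mu}\le c_0.$$

So $f^k\in\mathcal F(x_k)$ by (A.11). Note that $\mu=O(\log n)$, while $\theta_k$ and $x_k$ are bounded by a fixed negative power of $n$.

*The estimator yields a test.* By (A.12),

$$|T(f^k)-T(f^0)|\ge e_n(x_k)(\ell_0m+A+3).$$

The error radius in (5.3) for $f=f^k$ and $h=x_k$ is at most $e_n(x_k)(\ell_0m+A+1)$. Let $y_n$ be the radius for $f=f^0$ and $h=H_n$. With $u=\log(H_n/x_k)\ge M\mu$, property (4.1) gives

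$$y_n\le e_n(x_k)\,e^{-3u/2}\{\ell_0(m+u)+A\}\le2\ell_0u\,e^{-3u/2}e_n(x_k)\le e_n(x_k)$$

for large $M$. The event $\{|\hat T_n-T(f^0)|>y_n\}$ thus has probability at most $\alpha$ under $f^0$, and at least $1-\alpha$ under every $f^k$. Let $Z_k$ be the likelihood ratio of $f^k$ to $f^0$ for the whole sample, and let $\bar Z=N^{-1}\sum_kZ_k$. Then

$$E_0|\bar Z-1|\ge1-2\alpha=4/b.\tag{A.14}$$

*Such a test limits the number of alternatives.* By (A.10),

$$\|U_k\|_\infty\le C\mu(nx_k)^{-1/2}\le C\mu r_n,\qquad nE_0U_k^2\le(\mu^2+6\mu)(1+Cx_k).$$

By (A.9), $\log Z_k$ has mean at most $(\mu+3)^2/2$ and variance at most $(\mu+3)^2$ under $f^k$. Put $\Gamma=\exp\{(\mu+3+b)^2/2\}$. Chebyshev's inequality gives

$$P_{f^k}(Z_k>\Gamma)\le b^{-2}.$$

The function $U_k$ is supported on a set of probability $O(x_k)$. For $k\ne l$, this implies

$$|\operatorname{Cov}_0(e^{U_k},e^{U_l})|\le C\|U_k\|_\infty\|U_l\|_\infty(x_k\wedge x_l)\le Cn^{-1}\mu^2e^{-M\mu/2}.$$

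Therefore, for large $M$,

$$E_0Z_kZ_l=\Big\{1+\frac{\operatorname{Cov}_0(e^{U_k},e^{U_l})}{E_0e^{U_k}\,E_0e^{U_l}}\Big\}^n\le1+b^{-2}.$$

Let $\tilde Z=N^{-1}\sum_kZ_k1(Z_k\le\Gamma)$. The preceding bounds give

$$E_0|\bar Z-\tilde Z|\le b^{-2},\qquad E_0\tilde Z\ge1-b^{-2},\qquad E_0\tilde Z^2\le\Gamma/N+1+b^{-2}.$$

Consequently,

$$E_0|\bar Z-1|\le b^{-2}+(\Gamma/N+3b^{-2})^{1/2}.$$

If $N\ge b^2\Gamma$, the right-hand side is at most $3/b$, contrary to (A.14). Hence $N<b^2\Gamma$. Since $\mu-m$ is a constant, (A.13) gives the claim for a sufficiently large $C_1$. □
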